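# SHARP STEP SIZE THRESHOLDS FOR A SPLIT COMMON NULL POINT PROBLEM WITH RAPIDLY VARYING RESOLVENT PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Mann–Halpern (viscosity) method for the problem $0\in Ax$, $0\in B(Tx)$ in Hilbert spaces. The Mann parameter $\beta\in(0,1)$ and the step size $\delta$ are constant, and the resolvent parameters $\gamma_n^A,\gamma_n^B$ are bounded away from zero. We determine how the admissible step size depends on the speed at which these parameters change, in two settings. In the first, $A$ is a subdifferential and $\gamma^A_{n+1}\ge q\gamma^A_n$. In the second, $B$ is a subdifferential, $\gamma^B_n\ge q\gamma^B_{n+1}$ and $\gamma^A_{n+1}/\gamma^A_n\to1$. In each setting we find an explicit threshold for $\delta\|T\|^2$. Below it the method converges strongly. Above it the iterates can be unbounded, in the plane for the first setting and in an infinite-dimensional space for the second. As $q$ increases from $0$, both thresholds rise from $2(1+\beta)$ to $2/(1-\beta)$, along different curves.

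**Keywords.** Split common null point problem; Resolvent parameter; Step size; Subdifferential; Strong convergence.

## 1. INTRODUCTION

Let $A$ and $B$ be maximal monotone operators on real Hilbert spaces $H_1$ and $H_2$, and let $T:H_1\to H_2$ be a nonzero bounded linear operator. The split common null point problem of Byrne, Censor, Gibali and Reich [5] asks for a point of
$$\Omega=A^{-1}0\cap T^{-1}(B^{-1}0).$$

In 2020, Truong, Nguyen and Nguyen [11] approximated a point of $\Omega$ that is also fixed by a nonexpansive mapping $S$. Given a contraction $f$, their method reads
$$\begin{aligned}
y_n&=J^A_{\gamma_n^A}x_n,\qquad z_n=J^B_{\gamma_n^B}(Ty_n),\qquad t_n=y_n+\delta T^*(z_n-Ty_n),\\
x_{n+1}&=\beta_nx_n+(1-\beta_n)[\alpha_nf(x_n)+(1-\alpha_n)St_n].
\end{aligned}\tag{1.1}$$
They require $\delta\|T\|^2<2$, together with

C1) $\inf_n\gamma_n^A>0$, $\inf_n\gamma_n^B>0$ and $|\gamma^A_{n+1}-\gamma^A_n|\to0$.

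This condition is asymmetric: one parameter must vary slowly, while the other is free. Does the speed of variation really matter, and does it matter in the same way for the two operators?

We show that it matters once the step size is large. For arbitrary $S$ there is no room for large steps. Indeed, take $H_1=H_2=\mathbb R$, $A=0$, $B$ the normal cone of $\{0\}$, $T=I$, $S=-I$, $f=0$ and $\beta_n\equiv\beta$. Then $x_{n+1}=[\beta+(1-\beta)(1-\alpha_n)(\delta-1)]x_n$, which is unbounded if $\delta>2$, $\alpha_n\to0$ and $x_0\ne0$. We therefore take $S=I$, as in [11, Corollary 3.1], and $\beta_n\equiv\beta$, as in the experiments of [11].

Put $\kappa=\delta\|T\|^2$. For fixed resolvents and no anchor, the theory of conically averaged operators gives the range $\kappa<2(1+\beta)$; see Giselsson [6], Bartz, Dao and Phan [3], and also [2]. Convexity can give more. Abbas and Attouch [1] studied the unanchored iteration when $A$ is a subdifferential. They needed no bound on $\kappa$ in continuous time, and $\kappa<2$ in discrete time. For minimization of a sum of two convex functions, with the forward and backward steps in the opposite order, Salzo [8] bounds the product of relaxation and step size, which corresponds to $\kappa<2/(1-\beta)$. See also the extended dual averaging methods of Siegel and Xu [9].

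In (1.1) the resolvent parameters can be changed independently of the step size. To measure the effect of such changes, define for $q\in[0,1)$
$$c(q)=\frac{(1-\beta)q}{1-q},\qquad c_A=\min\{c(q),\beta\},\qquad c_B=\min\big\{c(q),\,1-\sqrt{1-\beta^2}\big\},$$
and
$$\kappa_A(q)=\frac{2(1+\beta-2c_A)}{(1-c_A)^2},\qquad \kappa_B(q)=\frac{2(1+\beta)}{(1-c_B)^2}.\tag{1.2}$$
Both functions are continuous and nondecreasing. They start at $2(1+\beta)$ and level off at $2/(1-\beta)$.

We prove that $\kappa_A(q)$ is the threshold when $A$ is a subdifferential and $\gamma_n^A$ *decreases* by at most the factor $q$ per step. We also prove that $\kappa_B(q)$ is the threshold when $B$ is a subdifferential, $\gamma_n^B$ *increases* by at most the factor $1/q$ per step, and $\gamma_n^A$ varies slowly. In particular, under C1) the range extends to $2/(1-\beta)$ if $A$ is a subdifferential, whereas the same assumption on $B$ alone does not extend it past $2(1+\beta)$. We know of no earlier result that determines such a trade-off. No claim is made when $\kappa$ equals the threshold.

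The counterexamples rest on the observation that a subdifferential with a geometrically changing parameter can imitate a rotation. They use convex interpolation in the spirit of [10]. The convergence proofs combine quadratic inequalities in the manner of [7], and the energy in Theorem 3.1 is a modification of the Bregman-type function of [1].

## 2. PRELIMINARIES

For a maximal monotone operator $A$ and $\gamma>0$, the resolvent $J^A_\gamma=(I+\gamma A)^{-1}$ is everywhere defined and nonexpansive. The set $A^{-1}0$ is closed and convex. If $u_n\in Ay_n$, $u_n\to u$ and $y_n\rightharpoonup y$, then $u\in Ay$; see [4]. By a *subdifferential* we mean that of a proper, lower semicontinuous, convex function. We write $i_C$ for the indicator function of $C$ and $P_C$ for the metric projection onto $C$.

The next lemma is the only place where convexity and the number $q$ enter the convergence proofs.

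**Lemma 2.1.** *Let $g$ be convex with $g\ge0=g(0)$, and let $v\in\gamma\,\partial g(y)$ with $\gamma>0$. Then*

i) $0\le\gamma g(y)\le\langle v,y\rangle$;

ii) *if $q\geq 0$, $\gamma'\ge q\gamma$ and $g(y')<\infty$, then* $\gamma'g(y')\ge q\big(\gamma g(y)+\langle v,y'-y\rangle\big)$.

*Proof.* For i), apply the subgradient inequality at the point $0$. For ii), note that $\gamma'g(y')\ge q\gamma g(y')$ and apply it at $y'$. □

**Lemma 2.2.** [12] *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-a_n)s_n+a_n\sigma_n$, where $a_n\in(0,1)$, $\sum_n a_n=\infty$ and $\limsup_n\sigma_n\le0$. Then $s_n\to0$.*

## 3. MAIN RESULTS

Assume that $\Omega\ne\emptyset$. Fix $\beta\in(0,1)$, $\delta>0$ and a contraction $f:H_1\to H_1$, and let $x^\dagger$ be the unique fixed point of $P_\Omega f$. A constant $f$ gives the Halpern version. Starting from any $x_0\in H_1$, we consider
$$\begin{aligned}
y_n&=J^A_{\gamma_n^A}x_n,\qquad z_n=J^B_{\gamma_n^B}(Ty_n),\qquad t_n=y_n+\delta T^*(z_n-Ty_n),\\
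x_{n+1}&=\beta x_n+(1-\beta)[\alpha_nf(x_n)+(1-\alpha_n)t_n],
\end{aligned}\tag{3.1}$$
under the conditions

D1) $\inf_n\gamma_n^A>0$ and $\inf_n\gamma_n^B>0$;

D2) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

Throughout, $\kappa=\delta\|T\|^2$, $\lambda=1-\beta$ and $\eta=\lambda\kappa$. The letters $K,K_1,K_2,\dots$ denote positive constants independent of $n$.

In the convergence proofs we use two normalizations. Dividing the inner product of $H_2$ by $\|T\|^2$ preserves resolvents and the class of subdifferentials, so we may assume that $\|T\|=1$ and $\delta=\kappa$. After a translation we may assume that $x^\dagger=0$, and that any convex function involved has minimum value $0$ at the origin.

Put
$$v_n=x_n-y_n,\quad b_n=Ty_n-z_n,\quad w_n=\eta T^*b_n,\quad e_n=\lambda\alpha_n(f(x_n)-t_n),$$
and $R_n^2=\|v_n\|^2+\|b_n\|^2$. In computations we omit the index $n$ and mark the index $n+1$ by a prime.

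We have $v\in\gamma^AAy$ and $b\in\gamma^BBz$. Hence $\langle v,y\rangle\ge0$, $\langle b,z\rangle\ge0$ and $R\le\|x\|$. Moreover,
$$\|w\|\le\eta\|b\|,\qquad \langle w,y\rangle=\eta\big(\|b\|^2+\langle b,z\rangle\big).\tag{3.2}$$
The iteration becomes
$$x'=x-\lambda v-w+e,\qquad y'-y=-(v'-\beta v+w)+e.\tag{3.3}$$
Expanding the square, we obtain
$$\begin{aligned}
\tfrac12\|x'\|^2-\tfrac12\|x\|^2={}&-\lambda\langle v,y\rangle-\langle w,y\rangle-\tfrac{1-\beta^2}2\|v\|^2-\beta\langle v,w\rangle+\tfrac12\|w\|^2\\
&+\langle e,x\rangle-\langle e,\lambda v+w\rangle+\tfrac12\|e\|^2.
\end{aligned}\tag{3.4}$$

**Lemma 3.1.** *Assume* D1) *and* D2). *Suppose that there are numbers $E_n$ such that, for all large $n$,*
$$K_1\|x_n\|^2\le E_n\le K_2\|x_n\|^2,\qquad E_{n+1}\le E_n-K_3R_n^2+\langle e_n,x_n\rangle+K_4\|e_n\|^2.\tag{3.5}$$
*Then $x_n\to0$.*

*Proof.* Let $k<1$ be a Lipschitz constant of $f$. From $t=x-v-\kappa T^*b$ we get $\|e\|\le K\alpha(1+\|x\|)$ and
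$$\langle e,x\rangle\le\lambda\alpha\big(\langle f(0),x\rangle-(1-k)\|x\|^2+(1+\kappa)R\|x\|\big).$$
By Young's inequality and $\alpha_n\to0$, for all large $n$,
$$E_{n+1}\le(1-K_5\alpha_n)E_n+\alpha_n\sigma_n,\qquad \sigma_n=\lambda\langle f(0),x_n\rangle+K_6\alpha_n-\frac{K_3R_n^2}{2\alpha_n},$$
where $K_5=\lambda(1-k)/(2K_2)$. Since $\sigma_n\le K_5E_n/2+K$, the sequences $\{E_n\}$ and $\{x_n\}$ are bounded.

Suppose that $\sigma_n\ge\varepsilon>0$ along a subsequence. We may assume that $x_n\rightharpoonup p$ along it. On this subsequence $R_n^2=O(\alpha_n)$, so $y_n\rightharpoonup p$ and $z_n\rightharpoonup Tp$. By D1), we also have $v_n/\gamma_n^A\to0$ and $b_n/\gamma_n^B\to0$. Thus $p\in\Omega$. Since $0=P_\Omega f(0)$, it follows that $\langle f(0),p\rangle\le0$, which contradicts $\sigma_n\ge\varepsilon$. Hence $\limsup_n\sigma_n\le0$, and Lemma 2.2 gives $E_n\to0$. □

**Theorem 3.1.** *Assume* D1) *and* D2), *and let $q\in[0,1)$. Suppose that $A$ is a subdifferential and that*
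$$\gamma^A_{n+1}\ge q\gamma^A_n\quad\text{for all large }n.$$
*If $\kappa<\kappa_A(q)$, then the sequence $\{x_n\}$ defined by* (3.1) *converges strongly to $x^\dagger$. For $q=0$, the same holds for every maximal monotone $A$.*

*Proof.* Decreasing $q$ if necessary, we may assume that $q\le\beta$, so that $c:=c(q)=c_A$. Note that $\lambda+c=\lambda/(1-q)\le1$ and $(\lambda+c)q=c$.

Write $A=\partial f_1$ and put $\varphi_n=\gamma_n^Af_1(y_n)$. If $q=0$, put $\varphi_n=0$ instead. By Lemma 2.1,
$$0\le\varphi\le\langle v,y\rangle,\qquad(\lambda+c)\varphi'\ge c\varphi+c\langle v,y'-y\rangle.\tag{3.6}$$
Define
$$E=\tfrac12\|x\|^2-(\lambda+c)\varphi-\tfrac c2\|v\|^2.$$
Then
$$\tfrac12\|y\|^2+\tfrac{1-c}2\|v\|^2\le E\le\tfrac12\|x\|^2,$$
which gives the first part of (3.5).

Next, we estimate $E'-E$. By (3.6), (3.3) and $2\langle v,v'\rangle\le\|v\|^2+\|v'\|^2$,
$$\begin{aligned}
-(\lambda+c)(\varphi'-\varphi)-\lambda\langle v,y\rangle&\le c\langle v,v'-\beta v+w-e\rangle\\
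&\le\tfrac c2(\|v'\|^2-\|v\|^2)+c\lambda\|v\|^2+c\langle v,w-e\rangle.
\end{aligned}$$
Choose $\xi$ with $1/(\lambda\kappa_A(q))<\xi<1/\eta$. By (3.2),
$$\langle w,y\rangle\ge\eta(1-\xi\eta)\|b\|^2+\xi\|w\|^2.$$
Inserting both estimates into (3.4), we find
$$E'-E\le-\eta(1-\xi\eta)\|b\|^2-\Lambda+\langle e,x\rangle+K\|e\|R+\tfrac12\|e\|^2,$$
where
$$\Lambda=(\xi-\tfrac12)\|w\|^2+(\beta-c)\langle v,w\rangle+\tfrac{\lambda(1+\beta-2c)}2\|v\|^2.$$
Since $\lambda(1+\beta-2c)+(\beta-c)^2=(1-c)^2$, this form is positive definite exactly when
$$\xi>\frac{(1-c)^2}{2\lambda(1+\beta-2c)}=\frac1{\lambda\kappa_A(q)}.$$
This is true by the choice of $\xi$. Young's inequality now gives the second part of (3.5), and Lemma 3.1 applies. □

**Theorem 3.2.** *Assume* D1) *and* D2), *and let $q\in[0,1)$. Suppose that $B$ is a subdifferential, that $\gamma^A_{n+1}/\gamma^A_n\to1$, and that*
$$\gamma^B_n\ge q\gamma^B_{n+1}\quad\text{for all large }n.$$
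*If $\kappa<\kappa_B(q)$, then the sequence $\{x_n\}$ defined by* (3.1) *converges strongly to $x^\dagger$.*

*Proof.* Decreasing $q$ if necessary, we may assume that $c:=c(q)\le1-\sqrt{1-\beta^2}$. In particular, $c<\beta$. Put
$$a=\frac q{1-q}=\frac c\lambda,\qquad \nu=\frac{\beta+a(1+\beta)}2,$$
and choose $\xi$ with
$$\frac12\le\frac{(1-c)^2}{2(1-\beta^2)}=\frac1{\lambda\kappa_B(q)}<\xi<\frac1\eta.$$

First, we record the inequalities to be combined. Write $B=\partial f_2$ and put $\psi_n=\gamma_n^Bf_2(z_n)$. Lemma 2.1 i) and (3.2) give
$$\psi\ge0,\qquad\langle w,y\rangle\ge\eta(\|b\|^2+\psi).\tag{3.7}$$
Lemma 2.1 ii), applied backwards in time, gives $\psi\ge q(\psi'+\langle b',z-z'\rangle)$. Since $z-z'=-T(y'-y)+b'-b$, this means
$$\eta a(\psi'-\psi)-\eta\psi\le a\langle w',y'-y\rangle-\eta a\langle b',b'-b\rangle.\tag{3.8}$$
With $\rho=\gamma_n^A/\gamma_{n+1}^A$, the monotonicity of $A$ gives
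$$0\le\langle y'-y,v'-v\rangle+|\rho-1|\,\|y'-y\|\,\|v'\|.\tag{3.9}$$

Put
$$F=\tfrac12\|x\|^2+\eta a\big(\psi+\tfrac12\|b\|^2\big),\qquad Z^2=\|v\|^2+\|w\|^2+\|v'\|^2+\|w'\|^2.$$
Add (3.4), (3.8) and $\nu$ times (3.9). Use (3.3), (3.7), the inequality $\langle v,y\rangle\ge0$, and the relations
$$2\langle b',b'-b\rangle=\|b'\|^2-\|b\|^2+\|b'-b\|^2,\qquad \eta\|b'-b\|^2\ge\xi\|w'-w\|^2.$$
The result is
$$F'-F\le-\eta(1-\xi\eta)\|b\|^2-\Lambda+\langle e,x\rangle+K\mathcal E,\tag{3.10}$$
where $\mathcal E=\|e\|Z+\|e\|^2+|\rho-1|Z(Z+\|e\|)$ and
$$\begin{aligned}
\Lambda={}&(\xi-\tfrac12)\|w\|^2+\tfrac{a\xi}2\|w'-w\|^2+\tfrac{1-\beta^2}2\|v\|^2+\beta\langle v,w\rangle\\
&+\langle aw'+\nu(v'-v),\,v'-\beta v+w\rangle.
\end{aligned}$$

Next, we show that $\Lambda$ is positive definite up to a telescoping term. Write $\equiv$ for equality modulo $Q(v',w')-Q(v,w)$, where $Q(v,w)$ is a linear combination of $\|v\|^2$, $\langle v,w\rangle$ and $\|w\|^2$ with constant coefficients. Let
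$$\bar v=\tfrac12(v'+v),\quad\hat v=\tfrac12(v'-v),\quad\bar w=\tfrac12(w'+w),\quad\hat w=\tfrac12(w'-w).$$
Then
$$\langle\bar v,\hat v\rangle\equiv0,\qquad\langle\bar w,\hat w\rangle\equiv0,\qquad\langle\hat w,\bar v\rangle\equiv-\langle\bar w,\hat v\rangle.$$
After substitution, the coefficient of $\langle\hat w,\hat v\rangle$ is $\beta+a(1+\beta)-2\nu=0$, and
$$\begin{aligned}
\Lambda\equiv{}&(\xi-\tfrac12+a)\|\bar w\|^2+(\beta+c)\langle\bar w,\bar v\rangle+\tfrac{1-\beta^2}2\|\bar v\|^2+(\xi-\tfrac12)(1+2a)\|\hat w\|^2\\
&+\big(\tfrac{1-\beta^2}2+2\nu(1+\beta)\big)\|\hat v\|^2+2(\nu+a\beta)\langle\bar w,\hat v\rangle.
\end{aligned}$$
Put $\chi=(\beta+c)/(1-\beta^2)$ and $\zeta=\bar v+\chi\bar w$. Since $\chi\langle\bar w,\hat v\rangle\equiv\langle\zeta,\hat v\rangle$, we obtain
$$\begin{aligned}
\Lambda\equiv{}&\Big(\xi-\frac{(1-c)^2}{2(1-\beta^2)}\Big)\|\bar w\|^2+(\xi-\tfrac12)(1+2a)\|\hat w\|^2\\
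&+\tfrac{1-\beta^2}2\|\zeta\|^2+\frac{2(\nu+a\beta)}\chi\langle\zeta,\hat v\rangle+\big(\tfrac{1-\beta^2}2+2\nu(1+\beta)\big)\|\hat v\|^2.
\end{aligned}$$
Both coefficients in the first line are positive. From $\nu-a\beta=(\beta+c)/2$ we get $(\nu+a\beta)^2=(\beta+c)^2/4+4\nu a\beta$. Hence the form in the second line has determinant
$$(1-\beta^2)(1+\beta)\,\nu\,\frac{(\beta-c)^2}{(\beta+c)^2}>0.$$

Consequently, there are a fixed form $Q$ and a constant $K_0>0$ such that $E=F+Q(v,w)$ satisfies
$$E'-E\le-K_0(\|b\|^2+Z^2)+\langle e,x\rangle+K\mathcal E.\tag{3.11}$$
Since $\rho\to1$, Young's inequality yields the second part of (3.5).

Finally, we compare $E_n$ with $\|x_n\|^2$. The upper bound follows from $R\le\|x\|$ and $\psi\le\langle b,z\rangle\le\|x\|^2$. For the lower bound, fix $n$ and form an auxiliary continuation of the state at time $n$. At all later times keep the parameter $\gamma_n^A$ and set $b=0$ and $\psi=0$, and from time $n$ on use (3.3) with $e=0$.

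Relations (3.7)–(3.9) hold along this continuation, with $\rho=1$. So (3.11) holds along it with $\mathcal E=0$. By (3.4), the auxiliary vectors $v$ are square summable, so the auxiliary energies have nonnegative lower limit. Therefore $E_n\ge K_0R_n^2$.

The definition of $E$ also gives $E_n\ge\frac12\|x_n\|^2-KR_n^2$. These two bounds imply $E_n\ge K_1\|x_n\|^2$, and Lemma 3.1 applies. □

Neither threshold can be increased.

**Theorem 3.3.** *Let $\beta\in(0,1)$ and $q\in[0,1)$.*

i) *If $\kappa>\kappa_A(q)$, there is $\bar\alpha>0$ with the following property. For every $\{\alpha_n\}\subset(0,\bar\alpha]$ satisfying* D2), *there are data satisfying all other hypotheses of Theorem 3.1, with $A$ a subdifferential and $H_1=H_2=\mathbb R^2$, for which $\{x_n\}$ is unbounded.*

ii) *If $\kappa>\kappa_B(q)$, the same holds for Theorem 3.2, with $H_1=H_2$ a separable Hilbert space and $\gamma_n^A\equiv1$.*

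*In both cases one may take $T=I$, $f=0$ and $\Omega=\{0\}$.*

*Proof.* Suppose first that $\kappa>2/\lambda$. Take $A=0$, $B=\partial i_{\{0\}}$, $x_0\neq0$ and constant parameters. Then
$$x_{n+1}=[1-\eta+\lambda\alpha_n(\kappa-1)]x_n$$
with $\eta>2$, so $\|x_n\|\to\infty$ when $\bar\alpha$ is small.

This settles the values of $q$ at which the threshold equals $2/\lambda$. By continuity of (1.2), the case $q=0$ follows from the case of small $q>0$. The remaining cases are Examples 5.1 and 5.2. □

Condition C1) implies $\gamma^A_{n+1}/\gamma^A_n\to1$ and imposes no restriction on the growth of $\gamma_n^B$. The three theorems therefore answer the question of the introduction.

**Corollary 3.1.** *Consider* (3.1) *under* D2).

i) *For $\kappa<2(1+\beta)$, condition* D1) *alone ensures that $x_n\to x^\dagger$.*

ii) *If $A$ is a subdifferential and* C1) *holds, then $x_n\to x^\dagger$ for $\kappa<2/(1-\beta)$. If* C1) *is weakened to* D1), *convergence can fail for every $\kappa>2(1+\beta)$.*

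iii) *If $B$ is a subdifferential and $A$ is only maximal monotone, convergence can fail under* C1) *for every $\kappa>2(1+\beta)$.*

## 4. APPLICATIONS

In this section we assume D1), D2) and $\Omega\ne\emptyset$.

### 4.1. Split minimum point problem

Let $f_i:H_i\to(-\infty,\infty]$, $i=1,2$, be proper, lower semicontinuous and convex. Take $A=\partial f_1$ and $B=\partial f_2$, so that $\Omega=\arg\min f_1\cap T^{-1}(\arg\min f_2)$. Theorem 3.1 with $q=\beta$ gives the following result.

**Theorem 4.1.** *If $\gamma^A_{n+1}\ge\beta\gamma^A_n$ for all large $n$ and $(1-\beta)\delta\|T\|^2<2$, then $x_n\to x^\dagger$.*

Thus every nondecreasing sequence $\{\gamma_n^A\}$ is admissible. The first example in the proof of Theorem 3.3 shows that the constant $2$ is best possible. For $q<\beta$, we do not claim that $\kappa_A(q)$ remains sharp when both operators are subdifferentials.

### 4.2. Split feasibility constraints

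The resolvent of $\partial i_C$ is $P_C$ for every parameter, so that parameter may be regarded as constant. Theorems 3.1 and 3.2 then give the following result.

**Theorem 4.2.** *Let $(1-\beta)\delta\|T\|^2<2$. Then $x_n\to x^\dagger$ in each of the following cases:*

i) *$A=\partial i_C$ for a closed convex set $C\subset H_1$, and $B$ is maximal monotone;*

ii) *$B=\partial i_D$ for a closed convex set $D\subset H_2$, $A$ is maximal monotone, and $\gamma^A_{n+1}/\gamma^A_n\to1$.*

## 5. EXAMPLES

In both examples $T=I$, $\delta=\kappa$, $f=0$ and $c=c(q)$.

**Example 5.1.** Let $0<q<\beta$ and $\kappa>\kappa_A(q)$. Identify $\mathbb R^2$ with $\mathbb C$ and let $Bz=-iz$. Then
$$y-J^B_\gamma y=g(\gamma)y,\qquad g(\gamma)=\frac{-i\gamma}{1-i\gamma}.$$
One step of (3.1) is the map
$$x\mapsto\beta x+\lambda(1-\alpha)\big(1-\kappa g(\gamma^B)\big)J^A_{\gamma^A}x.\tag{5.1}$$
In Steps 1–3 we take $\alpha=0$ and allow $\gamma^B=0$. Step 4 removes both simplifications.

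*Step 1: an expanding spiral.* Put
$$D=\frac{(1-c)\kappa}{1+\beta-2c},\qquad\sigma=\kappa-D>0,\qquad\Gamma=\sigma D+\tfrac\lambda2D^2-\tau-\kappa.$$
For $\tau=c\sigma D$ we have $\Gamma=\kappa(\kappa/\kappa_A(q)-1)>0$. So we can fix $\tau\in(c\sigma D,\,c\sigma D/q)$ with $\Gamma>0$. For small $\varepsilon>0$, let
$$\omega=\tau\varepsilon^2+i\sigma\varepsilon,\qquad\mu=\frac{1+\beta\omega-\eta g(\varepsilon)}{1+\omega}.$$
Since $g(\varepsilon)=-i\varepsilon+\varepsilon^2+O(\varepsilon^3)$,
$$\mu=1+i\lambda D\varepsilon+\lambda(\sigma D-\tau-\kappa)\varepsilon^2+O(\varepsilon^3).$$
Hence
$$|\mu|^2=1+2\lambda\Gamma\varepsilon^2+O(\varepsilon^3),\qquad\theta:=\arg\mu=\lambda D\varepsilon+O(\varepsilon^2).$$

*Step 2: a convex function that produces the spiral.* Fix an integer $N$, and take $\varepsilon$ small depending on $N$. Let
$$s_j=q^{-j}e^{ij\theta}\omega,\qquad f_1(y)=\max\{0,\langle s_0,y\rangle,\dots,\langle s_N,y\rangle\},\qquad A=\partial f_1.$$
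Then $\Omega=\{0\}$. For $0\le j,n\le N$ and $l=n-j$, we have, as $\varepsilon\to0$,
$$\langle s_j,e^{in\theta}\rangle=q^{-j}\tau\varepsilon^2\big(1+l\varrho+o(1)\big),\qquad\varrho=\frac{\lambda\sigma D}\tau\in\Big(1-q,\ \frac1q-1\Big).$$
By Bernoulli's inequality, $1+l\varrho<q^{-l}$ for every integer $l\ne0$. Thus the maximum defining $f_1(\mu^n)$ is attained at $s_n$, and $s_n\in\partial f_1(\mu^n)$.

Put $\gamma_n=(q|\mu|)^n$ and $X_n=(1+\omega)\mu^n$ for $0\le n\le N$. Then $\gamma_ns_n=\omega\mu^n$, so $J^A_{\gamma_n}X_n=\mu^n$. For $n<N$, the map (5.1) with $\gamma^A=\gamma_n$ and $\gamma^B=\varepsilon$ therefore sends $X_n$ to $X_{n+1}$.

*Step 3: switching $A$ off.* Continue from $X_N$ with $\gamma_{N+j}=q^j\gamma_N$ and $\gamma^B=0$. Denote the resulting points by $X_n=y_n+v_n$, where $y_n=J^A_{\gamma_n}X_n$. We may assume that $|\mu|^N\le2$. In this step, $K$ does not depend on $N$ or $\varepsilon$.

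The function $f_1$ is $|s_N|$-Lipschitz and $\gamma_N|s_N|\le K\varepsilon$. Hence $|v_{N+j}|\le K\varepsilon q^j$. Since $X_{n+1}=X_n-\lambda v_n$, it follows that $|y_{N+j}-\mu^N|\le K\varepsilon$. As $f_1$ is sublinear and $\gamma_Nf_1(\mu^N)=\tau\varepsilon^2|\mu|^{2N}$,
$$\langle v_{N+j},y_{N+j}\rangle=q^j\gamma_Nf_1(y_{N+j})\le K\varepsilon^2q^j.$$
By (3.4), $|X_n|^2$ loses at most $K\varepsilon^2$ in total after time $N$. Therefore
$$\inf_{n\ge N}|X_n|^2-|X_0|^2\ge(\lambda\Gamma N-K)\varepsilon^2.$$
Fix $N$ with $\lambda\Gamma N>K$, and then fix $\varepsilon$. There is $\Theta>1$ such that $\inf_{n\ge N}|X_n|>\Theta^3|X_0|$.

*Step 4: returning to the initial direction.* Let $\Phi_M$ be the composition of the first $N+M$ maps used above. The maps of Step 3 are nonexpansive, so all $\Phi_M$ have a common Lipschitz constant. For small $r\in(0,1)$, independently of $M$, we thus have
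$$|\Phi_Mx|>\Theta^2|X_0|\quad\text{on the disc }\Delta=\{x:|x-X_0|\le2\eta r|X_0|\}.\tag{5.2}$$

If $\gamma^B=r$, $\gamma^A\le r^2$, $\alpha\le r^2$ and $|x|\ge1$, then (5.1) maps $x$ to $(1+i\eta r+O(r^2))x$. Fix $r$ so small that the following also holds. Starting from any point of modulus at least $\Theta^2|X_0|$, at most $7/(\eta r)$ such steps bring the argument within $2\eta r$ of $\arg X_0$, while the modulus stays at least $\Theta|X_0|$.

Now choose $M$ with $\gamma_{N+M}\le r^2$. By continuity and compactness, there are $r'>0$ and $\bar\alpha\in(0,r^2]$ such that (5.2) persists when $\gamma^B=0$ is replaced by $r'$ and arbitrary weights $\alpha_n\in(0,\bar\alpha]$ are used.

Starting in $\Delta$, perform these $N+M$ steps, and then the rotation steps with $\gamma^A=\gamma_{N+M}$. We arrive at a point of $s\Delta$ for some $s\ge\Theta$. Since $J^A_{s\gamma}(sx)=sJ^A_\gamma x$, the cycle can be repeated with all parameters $\gamma^A$ multiplied by $s$, and so on indefinitely.

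The resulting sequence $\{x_n\}$ is unbounded. Its parameters satisfy
$$\gamma^A_{n+1}\ge q\gamma^A_n,\qquad\gamma_n^A\ge\gamma_{N+M},\qquad\gamma_n^B\in\{\varepsilon,r,r'\}.$$

**Example 5.2.** Let $0<c<1-\sqrt{1-\beta^2}$ and $\kappa>\kappa_B(q)$. Regard the complex space $H=L^2\big(\mathbb R,\tfrac12\operatorname{sech}(\pi u/2)\,du\big)$ as a real Hilbert space. The smooth curve $\phi(t)=(u\mapsto e^{itu})$ satisfies
$$\langle\phi(t_1),\phi(t_2)\rangle=G(t_2-t_1),\qquad G=\operatorname{sech}.$$
We shall use
$$G'=-G\tanh,\qquad G''=G(2\tanh^2-1),\qquad|G^{(j)}(t+h)|\le K_jG(t)\quad(|h|\le1).$$

*Step 1: the constants.* Put $W=\kappa(1-c)/2>1$, $s=(W-1)/\lambda$ and $P=W/\eta$. For a real number $m$, let
$$\Psi=\frac{\frac12+s-m}\eta-P^2.$$
At $m=0$,
$$\lambda\eta\Big(\Psi-\frac{Pq}{1-q}\Big)=\frac{\kappa(1-c)^2}4-\frac{1+\beta}2>0.$$
Hence we can fix $m>0$ such that
$$(1-q)\Psi<P<\Big(\frac1q-1\Big)\Psi.\tag{5.3}$$

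*Step 2: the orbit.* Let $\varepsilon>0$ be small, and put $\mu=1+m\varepsilon^2$ and $\bar\alpha=\varepsilon^3$. Let $A$ be multiplication by $is\varepsilon u$ on its natural domain. This operator is skew-adjoint, hence maximal monotone, and $A^{-1}0=\{0\}$. Also $A\phi(t)=s\varepsilon\phi'(t)$, where primes now denote derivatives.

Given $\{\alpha_n\}\subset(0,\bar\alpha]$, put $y_n=\mu^n\phi(n\varepsilon)$ and $x_n=y_n+Ay_n$. Define $b_n$ and $z_n$ by
$$x_{n+1}=\beta x_n+\lambda(1-\alpha_n)(y_n-\kappa b_n),\qquad z_n=y_n-b_n.$$
Then $y_n=J^A_1x_n$ and $\|x_n\|\ge\mu^n\to\infty$. It remains to find a subdifferential $B$ with $0\in B0$ such that $z_n=J^B_{\gamma_n^B}y_n$ for $\gamma_n^B=q^{-n}$.

Taylor's formula at $n\varepsilon$ gives
$$\mu^{-n}b_n=-\varepsilon P\phi'-\frac{\varepsilon^2}\eta\big(m\phi+(\tfrac12+s)\phi''\big)+r_n.$$
Here $r_n$ is a sum of integrals of $\phi,\dots,\phi'''$ over $[n\varepsilon,(n+1)\varepsilon]$ against signed measures of total variation $O(\varepsilon^3)$, uniformly in $n$. With $l=n-j$ and $t=l\varepsilon$, it follows that
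$$\begin{aligned}
\mu^{-j-n}\langle b_j,z_n\rangle&=\varepsilon PG'(t)-\frac{\varepsilon^2}\eta\big(mG(t)+(\tfrac12+s)G''(t)\big)+\varepsilon^2P^2G''(t)+O(\varepsilon^3G(t))\\
&=G(t)\big[\varepsilon^2\Psi-\varepsilon P\tanh t+O(\varepsilon^2\tanh^2t+\varepsilon^3)\big],
\end{aligned}$$
uniformly in $j$ and $n$.

Put
$$\Psi_n=\varepsilon^{-2}\mu^{-2n}\langle b_n,z_n\rangle=\Psi+O(\varepsilon)>0,\qquad h_l=\varepsilon^{-1}\tanh(l\varepsilon).$$
Since $|h_l|\ge\frac12$ for $l\ne0$, we can write
$$\varepsilon^{-2}\mu^{-j-n}\langle b_j,z_n\rangle=G(l\varepsilon)\,[\Psi_n-P_{jn}h_l],\qquad P_{jn}=P+O(\varepsilon).\tag{5.4}$$

*Step 3: the convex function.* Let $q_1=q\mu$, which tends to $q$ as $\varepsilon\to0$. We claim that, for small $\varepsilon$ and all $j\ne n$,
$$\Psi_n-P_{jn}h_l\le q_1^{\,l}\Psi_n.\tag{5.5}$$

If $l\le-1$, then $|h_l|\le|l|$. By (5.3) and Bernoulli's inequality, the left side is at most
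$$\Psi_n\big(1+|l|(q_1^{-1}-1)\big)\le q_1^{\,l}\Psi_n.$$

If $l\ge1$, we use $G(t+h)\ge e^{-h}G(t)$ for $h\ge0$. It gives $h_{d+1}-h_d\ge e^{-2d\varepsilon}h_1\ge q_1^dh_1$ for all integers $d\ge0$, and hence
$$h_l\ge h_1\frac{1-q_1^{\,l}}{1-q_1}.$$
Since $h_1\to1$ as $\varepsilon\to0$, (5.3) gives $P_{jn}h_1\ge(1-q_1)\Psi_n$. This proves (5.5).

From (5.4), (5.5) and $0<G\le1$, we conclude that
$$q^j\langle b_j,z_n\rangle\le q^n\langle b_n,z_n\rangle\quad\text{for all }j,n,$$
and the right side is positive. The vectors $q^jb_j$ are bounded because $q_1<1$. Thus
$$f_2(z)=\max\Big\{0,\ \sup_{j\ge0}q^j\langle b_j,z\rangle\Big\}$$
is continuous and convex, satisfies $f_2\ge0=f_2(0)$, and has $q^nb_n\in\partial f_2(z_n)$.

With $B=\partial f_2$, $\gamma_n^A=1$ and $\gamma_n^B=q^{-n}$, the unbounded sequence $\{x_n\}$ is generated by (3.1), and $\Omega=\{0\}$.

**Remark 5.1.** For $\beta=1/2$, the value used in [11], formula (1.2) gives the following thresholds, rounded to three decimals.

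| $q$ | $0$ | $1/10$ | $1/5$ | $1/3$ | $\ge1/2$ |
|---|---|---|---|---|---|
| $\kappa_A(q)$ | 3 | 3.114 | 3.265 | 3.556 | 4 |
| $\kappa_B(q)$ | 3 | 3.363 | 3.918 | 4 | 4 |

In the setting of Theorem 3.1, the full range $\delta\|T\|^2<4$ survives if $\gamma_n^A$ drops by at most a factor $2$ per step. In the setting of Theorem 3.2, it survives if $\gamma_n^B$ grows by at most a factor $3+\sqrt3$ per step. Neither factor can be increased. We do not know whether $\kappa_B(q)$ remains sharp in finite-dimensional spaces.
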